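# Optimal Synthesis of Opacity-Enforcing Supervisors Is Unsolvable for Every Summable Revelation Cost That Never Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of quantitative opacity enforcement for partially-observed discrete-event systems. In the formulation of Xie, Yin and Li, a secret exposed after $k$ further observations costs $C(k)$, where $C$ is non-increasing, and the supervisor minimizes the worst-case total cost. Their synthesis algorithm requires $C$ to be eventually zero. We show that this requirement is necessary among summable cost functions. For every fixed summable $C$ that never vanishes, no algorithm finds even the first control decision of an optimal supervisor, already for plants with one controllable event. If such a $C$ decays uniformly exponentially, as $\lambda^k$ does, we construct a single finite plant that has optimal supervisors but no computable one. Finally, for the original cost $\max\{N-k,0\}$, no computable function of the plant size gives a horizon $N$ whose optimal first decisions are guaranteed to remain optimal for longer horizons.

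**Index Terms.** Opacity, Supervisory Control, Discrete Event Systems, Optimal Control, Undecidability.

## I. Introduction

Opacity is a confidentiality requirement for discrete-event systems (DES). An intruder who knows the model and sees some events should be unable to conclude that a secret behavior took place. Infinite-step opacity [2], [3] protects each visit to a secret state against all later observations. When a plant lacks this property, a supervisor may enforce it by disabling events; see the overview [4].

Some secrets cannot be hidden forever. For this situation, Xie, Yin and Li [1] charge $C(k)$ for a secret revealed with delay $k$, and they synthesize a supervisor of least worst-case total cost. Their method applies to cost functions that become zero after finitely many steps [1, Remark 3]. This excludes the usual models of fading importance, such as $\lambda^k$ and $(k+1)^{-2}$. Since these functions have small tails, one might expect the restriction to be technical.

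In this paper, we show that the restriction cannot be removed. All cost functions are non-increasing, as in [1], but may take real values. The contributions are as follows.

- For **every** positive summable $C$, no algorithm computes the first decision of an optimal supervisor (Theorem 1). Hence, for a rational-valued summable $C$, optimal synthesis is solvable if and only if $C$ is eventually zero (Corollary 2).
- If, in addition, $C(k+W)\le\rho C(k)$ for some $W\ge 1$, some $\rho<1$ and all $k$, then there is one plant whose optimal supervisors are all non-computable (Theorem 2). This covers every discount factor $0<\lambda<1$.
- For the cost $\max\{N-k,0\}$ used in [1], a decision that is optimal at a computably chosen horizon can be suboptimal at all sufficiently large horizons (Theorem 3).

Our work is related to several lines of research. Lower bounds for opacity verification appear in [5], and a recent doubly exponential synthesis algorithm appears in [6]. Both concern qualitative requirements. We know of no published undecidability result for the quantitative problem of [1].

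The closest result in spirit is that of Almagor, Boker and Kupferman [7]: discounted LTL with an average operator has undecidable validity for every discounting function. Their formulas can negate and combine values at many positions, whereas here there is one total of non-negative costs. Boker and Hefetz [8] prove undecidability for discounted-sum automata by using several discount factors, while one fixed factor suffices here. Dohmen and Trivedi [9] show that past-discounted games may need unbounded memory. We compare two optimal values with each other, so our results do not settle the target discounted-sum problem [10].

Two ideas are borrowed. Letting one player simulate a counter machine while the other may stop and check it is standard for weighted timed games [11], [12]. Detecting one-sided counter errors through a conserved quantity comes from lossy counter machines [13]. The main new ingredient is in Section VI. There, the digits of an optimal cost record a computation, and shifted copies of these digits certify one another.

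Sections II and III give the model and the problem. Section IV realizes a stopping game as a plant. Sections V and VI treat slowly and quickly decaying costs. Section VII proves the main theorems, and Section VIII concludes.

## II. Preliminary

### A. System Model

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function. It has observable events $\Sigma_o$ and controllable events $\Sigma_c$, and $P$ denotes the natural projection onto $\Sigma_o^*$. Let $\Gamma$ be the family of event sets containing all uncontrollable events. A supervisor is a map $S:P(\mathcal L(G))\to\Gamma$. The closed-loop language $\mathcal L(S/G)$ consists of the strings of $G$ in which each event $\sigma$, occurring after a prefix $s$, belongs to $S(P(s))$.

### B. Secret and Intruder

Let $X_S\subseteq X$ be the set of secret states. The intruder knows $G$ and $S$ and observes $\Sigma_o$. For a prefix $\alpha'$ of $\beta\in P(\mathcal L(S/G))$, its delayed estimate is
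$$\hat X_{S/G}(\alpha'\mid\beta)=\{\delta(x_0,s): st\in\mathcal L(S/G),\ P(s)=\alpha',\ P(st)=\beta\}.$$
The instant $\alpha'$ is *revealed* along $\alpha$ if $\hat X_{S/G}(\alpha'\mid\beta)\subseteq X_S$ for some $\beta$ with $\alpha'\le\beta\le\alpha$ in the prefix order. Its *delay* is $|\beta|-|\alpha'|$ for the shortest such $\beta$.

### C. Counter Machines

A two-counter machine is deterministic and starts with both counters at zero. An instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. There are two halting states $h_0,h_1$, neither of them initial. We assume that a machine empties its counters before halting.

We use the following classical facts [14], [15]. Two counters can simulate any counter program. There are disjoint recursively enumerable sets $E_0,E_1\subseteq\mathbb N$ such that no decidable set contains $E_0$ and avoids $E_1$. Consequently:

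**(Sep)** No algorithm halts on every two-counter machine and outputs $b$ whenever the machine halts in $h_b$.

## III. Quantitative Privacy-Enforcing Control Problem

A *cost function* is a non-increasing map $C:\mathbb N\to\mathbb R_{\ge0}$. Following [1], $\mathrm{Cost}(\alpha)$ is the sum of $C(\text{delay})$ over the instants revealed along $\alpha$, and
$$\mathrm{Cost}(S/G)=\sup_{\alpha\in P(\mathcal L(S/G))}\mathrm{Cost}(\alpha).$$

A supervisor is *optimal* if it minimizes this quantity. One always exists. Indeed, whether $\alpha$ occurs, and what it costs, depend on finitely many decisions. So the cost is lower semicontinuous on the compact product space of all supervisors.

Problem 2 of [1] asks for an optimal supervisor that is also maximally permissive. We ask for less, which strengthens the lower bound.

**Problem 1 (First Optimal Decision).** The cost function $C$ is fixed. Given $G$, $\Sigma_o$, $\Sigma_c$ and $X_S$, return $S(\epsilon)$ for some optimal supervisor $S$.

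**Definition 1.** A positive cost function is *steep* if there are $W\ge1$ and $\rho<1$ such that $C(k+W)\le\rho C(k)$ for all $k$. Otherwise it is *flat*, which means that $\sup_k C(k+W)/C(k)=1$ for every $W$.

For example, $\lambda^k$ and $1/k!$ are steep, while $(k+1)^{-2}$ and $e^{-\sqrt k}$ are flat. From now on, $C$ is summable.

## IV. Realizing a Stopping Game as a Plant

The plant will write columns of digits and occasionally present an offer. The supervisor may accept the offer, which ends the game, or refuse it.

### A. Sheets and Offers

Put $D=17$ and fix an integer $m\ge 2D+9$. Define
$$f(j)=C(m(j+1)),\qquad F=D\sum_{j\ge0}f(j).$$
The *price* of a sequence $a=a_0a_1\cdots$ of digits in $\{-D,\dots,D\}$ is $\pi(a)=\sum_j a_jf(j)$.

**Definition 2.** A *column* is a pair $\kappa=(\mathbf d,B)$, where $\mathbf d\in\{-D,\dots,D\}^8$ gives a digit on each of eight *tracks* and $B\subseteq\{1,\dots,8\}$. The zero column is $\mathbf 0=(0,\emptyset)$. A *sheet* is a finite word $w=\kappa_0\cdots\kappa_{n-1}$ of columns.

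If $i$ belongs to the set $B$ of $\kappa_p$, an *offer* begins in column $p$ on track $i$. It consists of the digits of track $i$ from column $p$ onward. It stops just before the next offer on that track, or at the end of the sheet, and is continued by zeros. The *charge* of this offer $a$ is
$$\sum_{j<n-p}(D+a_j)f(j).\tag{1}$$

The charge is at most $F+\pi(a)$. It tends to $F+\pi(a)$ as zero columns are appended to the sheet.

**Definition 3.** A language $L$ of sheets is *admissible* if it is regular, it is closed under appending $\mathbf 0$, and each of its sheets contains an offer. Its value is
$$\mathrm{val}(L)=\sup_{w\in L}\ \min_{a\text{ an offer of }w}\pi(a),\qquad \mathrm{val}(\emptyset)=-F.$$

The plant generates a sheet **from its last column to its first**. An offer is therefore completely known when the column in which it begins is generated.

**Example 1.** Suppose track 1 reads $2,-1,3,1$, with offers beginning in columns 0 and 2. The offer $3,1,0,\dots$ is presented first and has charge $(D+3)f(0)+(D+1)f(1)$. Two columns later, the offer $2,-1,0,\dots$ is presented, with charge $(D+2)f(0)+(D-1)f(1)+Df(2)+Df(3)$.

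### B. Construction of the Plant

Let $L_0,L_1$ be admissible. We build an *early* plant and a *late* plant. They differ only in when the supervisor chooses between the two languages.

- In the early plant, every column is called *deciding*.
- In the late plant, a column is deciding if an offer begins in it.

The *preamble* of a sheet is its longest suffix without a deciding column. In the early plant it is empty.

The observable events are $\tau$, $e$, and the pairs $(\kappa,b)$ with $\kappa$ a column and $b\in\{\bot,0,1\}$. The unobservable events are $u$ and $c$. Only $c$ is controllable.

We first describe a *skeleton*. The *current sheet* lists the columns generated so far, newest first. A *running state* stores a mode in $\{\bot,0,1\}$, a phase in $\{1,\dots,m\}$, the newest column, and the states of deterministic automata for the reversals of $L_0$ and $L_1$. Initially the mode is $\bot$ and the phase is $m$. There is also a *sink* with self-loops on all observable events. The transitions are as follows.

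1. Event $(\kappa,b)$ generates $\kappa$, sets the mode to $b$ and sets the phase to 1. In phase $m$ and mode $b\in\{0,1\}$, it is defined for every $\kappa$.
2. In phase $m$ and mode $\bot$, event $(\kappa,0)$ is defined for deciding $\kappa$, and $(\kappa,\bot)$ is defined for all other $\kappa$. Event $c$ leads to an auxiliary state. There, for deciding $\kappa$, event $(\kappa,1)$ acts as in rule 1 and $(\kappa,0)$ leads to the sink.
3. In phase $r<m$, event $\tau$ increments the phase, except at *offer states*. These are the states with $r=2D+i$ in which an offer on track $i$ begins in the newest column. At an offer state, $e$ starts a *closing of type $i$*, and $c$ leads to an auxiliary state. From that auxiliary state, $\tau$ leads to phase $r+1$ and $e$ leads to the sink.
4. In phase $m$ and mode $b\in\{0,1\}$, if the current sheet is in $L_b$, event $e$ starts a *closing of type $*$*.
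5. A closing started in phase $r$ is a chain of states numbered $r+1,\dots,m+2D$. It is entered by $e$ and traversed by $\tau$.

The plant consists of the skeleton together with tagged copies of its states. At an untagged running state of phase $r\le2D$, event $u$ attaches the *fresh* tag $(r,\mathbf d)$, where $\mathbf d$ is the digit vector of the newest column. Tagged states follow the skeleton, with these changes:

- The next event makes the tag old. Entering the sink removes the tag.
- The event $\tau$ leaving the auxiliary state of an offer on track $i$ resets $d_i$ to zero in the tag.
- The transition into closing state $m+r$ is deleted if the type is $*$, or if the type is $i$ and $r\le D+d_i$.

The secret states are the running states of phase at most $2D$ that have no fresh tag. The plant is finite and deterministic, and it is computable from $L_0$, $L_1$ and $m$.

### C. Cost of a Supervisor

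Fix a supervisor. Call an observation *covered* if some closed-loop string with that observation ends in the sink. An observation first becomes covered when $c$ is enabled and then $(\kappa,0)$ occurs in rule 2 or $e$ occurs in rule 3.

**Proposition 1.** Covered observations cost zero, and so do observations without a closing. Consider an uncovered observation that completes a closing while the current sheet has $n$ columns.

- If the type is $i$, its cost is the charge of the offer on track $i$ that begins in the newest column.
- If the type is $*$, its cost is $2D\sum_{j<n}f(j)$.

*Proof.* An uncovered observation determines its path in the skeleton, apart from a possible final $c$. Only instants of phase $r\le2D$ have secret states in their estimates. At such an instant, the only possible non-secret state is the freshly tagged one. So the instant is revealed exactly when the run that takes $u$ at that instant can no longer follow the observation. This happens only in a closing.

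If an observation is covered, no closing started before it became covered. Every earlier tagged run can therefore enter the sink and follow all later observations. The estimates of all later instants contain the sink. Hence nothing is revealed.

Now consider a closing of type $i$, and let $a$ be its offer. Take a tag created in phase $r$ after column $j$ of the current sheet was generated. By the reset rule, its $i$th coordinate is now $a_j$. Its run is blocked if and only if $r\le D+a_j$, which holds for exactly $D+a_j$ values of $r$. The delay is $jm+(m+r)-r=m(j+1)$. Summing over $j<n$ gives (1).

In a closing of type $*$, all $2D$ tags of each column are blocked, with the same delays. ∎

In particular, every supervisor has cost at most $2F$.

Let $v$ be a word of non-deciding columns. Under every supervisor, the plant can generate $v$ in mode $\bot$ and reach phase $m$. We say that $S$ *selects 1 after $v$* if it enables $c$ at that observation, and *selects 0* otherwise.

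**Proposition 2.**

(i) If $S$ selects $b$ after $v$, and $w\in L_b$ has preamble $v$, then $\mathrm{Cost}(S/G)$ is at least the smallest charge of an offer of $w$.

(ii) Let $\nu\ge-F$. Suppose a mode $b(v)\in\{0,1\}$ is assigned to each $v$ so that every sheet of $L_{b(v)}$ with preamble $v$ has an offer of price at most $\nu$. Then some supervisor selects $b(v)$ after each $v$ and has cost at most $F+\nu$.

*Proof.* (i) Let the plant generate $v$, and then the rest of $w$ in mode $b$. At the first offer state where $S$ disables $c$, let the plant take $e$ and complete the closing. The observation is uncovered and costs the charge of that offer. If there is no such state, the plant finishes $w$ and completes a closing of type $*$. This costs at least as much as any offer of $w$.

(ii) Select $b(v)$ after $v$, and disable $c$ at an offer state exactly when the offer has price at most $\nu$. On an uncovered observation that leaves mode $\bot$ after $v$, the mode becomes $b(v)$. A closing of type $i$ on such an observation costs at most $F+\nu$. A closing of type $*$ would require a sheet of $L_{b(v)}$, with preamble $v$, whose offers were all refused. No such sheet exists. An incomplete closing costs no more than its completion. ∎

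**Corollary 1.** In the early plant, the least cost of a supervisor that initially selects $b$ is $F+\mathrm{val}(L_b)$.

*Proof.* For the upper bound, apply (ii) with $\nu=\mathrm{val}(L_b)$. For the lower bound, apply (i) to $w\mathbf 0^j$, for each $w\in L_b$, and let $j\to\infty$. ∎

## V. Flat Cost Functions

Take $m=2D+9$. If $C$ is flat, then for all $W,J_0\in\mathbb N$ and $0<\rho<1$,
$$f(J+W)>\rho f(J)\quad\text{for some }J\ge J_0.\tag{2}$$
To see this, choose $k$ with $C(k+m(J_0+W+1))>\rho C(k)$ and put $J=\lfloor k/m\rfloor+J_0$.

Monotonicity of $f$ lets an offer certify exactly that one number is at least another. In the opposite direction we certify only an approximate inequality. We encode counters as exponents, which makes this enough.

### A. The Languages

Let $M$ be a two-counter machine. Consider a path of $n\ge1$ steps in its control graph, from the initial state to $h_b$. The path need not respect the zero tests. To step $j$, for $0\le j<n$, assign multipliers $\mu_{j,1},\mu_{j,2},\mu_{j,3}$ as follows:

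- an increment of counter $i$ has $\mu_{j,i}=2$ and $\mu_{j,3}=1/2$;
- a decrement of counter $i$ has $\mu_{j,i}=1/2$ and $\mu_{j,3}=2$;
- all other multipliers are 1.

The three multipliers of each step have product 1. A sheet for this path has the layout
$$g\ g_0K_0\ g_1K_1\cdots g_nK_n,$$
followed by any number of zero columns. The *gaps* $g,g_0,\dots,g_n$ are nonempty and have only zero digits. The *block* $K_j$ consists of $y_{j,1}\ge1$ columns of kind 1, then $y_{j,2}\ge1$ of kind 2, then $y_{j,3}\ge1$ of kind 3, and finally one delimiter column. We impose three conditions.

**(F1)** We have $y_{0,1}=y_{0,2}=y_{n,1}=y_{n,2}=1$. If step $j$ tests counter $i$, it takes the zero branch if and only if $y_{j,i}=1$.

**(F2)** For $j<n$ and $i\in\{1,2,3\}$, write $\mu_{j,i}=p/q$ in lowest terms. An offer begins in the first column of $g_j$, on track $i$ for even $j$ and on track $i+3$ for odd $j$. Its digits are $-p$ on the kind-$i$ columns of $K_j$, $q$ on those of $K_{j+1}$, and 1 on the delimiter of $K_{j+1}$.

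**(F3)** Two offers begin in the first column of $g$. The one on track 7 has digit 3 on the kind-3 columns of $K_0$ and $-2$ on those of $K_n$. The one on track 8 has digit $-3$ on the first column of $K_0$ and 4 on the delimiter of $K_n$.

All other digits are zero, and there are no other offers.

Let $L_b$ consist of these sheets, over all paths to $h_b$, together with the sheets $(0,\{1\})\mathbf 0^j$. The latter ensure that $\mathrm{val}(L_b)\ge0$. A finite automaton can guess the layout and the path while remembering two consecutive steps. Thus $L_b$ is admissible and computable from $M$. It does not depend on $C$.

### B. Their Values

**Proposition 3.** If $M$ does not halt in $h_b$, then $\mathrm{val}(L_b)=0$ for every summable cost function.

*Proof.* Suppose all offers of some sheet of $L_b$ have positive price. We show that its path is the computation of $M$.

Consider an offer from (F2). Let $\varphi$ be the weight $f(\cdot)$ that it gives to the delimiter of $K_j$. Its negative digits have weight at least $\varphi$, and its positive digits have weight at most $\varphi$. Hence
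$$0<\varphi\,(q\,y_{j+1,i}+1-p\,y_{j,i}).$$
By integrality,
$$y_{j+1,i}\ge\mu_{j,i}\,y_{j,i}.\tag{3}$$

The two offers in (F3) give the same weight $\varphi_1$ to the first column of $K_0$, and the same weight $\varphi_2$ to the last column of $K_n$. Track 7 gives $2y_{n,3}\varphi_2<3y_{0,3}\varphi_1$. Track 8 gives $3\varphi_1<4\varphi_2$. Therefore
$$y_{n,3}<2y_{0,3}.\tag{4}$$

Put $R_{j,i}=y_{j,i}/(y_{0,i}\,\mu_{0,i}\cdots\mu_{j-1,i})$. These ratios start at 1 and, by (3), do not decrease with $j$. By (F1) and (4),
$$R_{n,1}R_{n,2}R_{n,3}=y_{n,3}/y_{0,3}<2.$$
Thus $1\le R_{j,i}<2$ for all $j$ and $i$.

For $i\in\{1,2\}$, let $z_{j,i}$ be the number of increments minus the number of decrements of counter $i$ in the first $j$ steps. We have shown that
$$2^{z_{j,i}}\le y_{j,i}<2^{z_{j,i}+1}.$$
Since $y_{j,i}$ is a positive integer, $z_{j,i}\ge0$, and $z_{j,i}=0$ exactly when $y_{j,i}=1$. By (F1), every branch on the path is correct. So $M$ halts in $h_b$. ∎

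**Proposition 4.** Suppose $M$ halts in $h_b$.

(i) If $C$ is flat, then $\mathrm{val}(L_b)>0$.

(ii) There are $\ell\in\mathbb N$ and $\rho<1$, depending only on $M$, such that $\mathrm{val}(L_b)>0$ for every summable cost function with $f(\ell)>\rho f(0)$.

*Proof.* Use the true computation, with counter values $z_{j,i}$. Put $Z=\max_j(z_{j,1}+z_{j,2})$ and
$$y_{j,1}=2^{z_{j,1}},\qquad y_{j,2}=2^{z_{j,2}},\qquad y_{j,3}=2^{Z-z_{j,1}-z_{j,2}}.$$
Then (F1) holds, and (3) holds with equality. Every offer has a positive digit sum: it is $2^Z$ on track 7 and 1 on the other tracks.

The nonzero digits do not depend on the gap lengths. Hence there is $0<\rho<1$, independent of those lengths, with the following property. An offer has positive price whenever its nonzero digits lie in an interval of positions $[J,J+W]$ with $f(J+W)>\rho f(J)$.

For (ii), give every gap length 1 and let $\ell$ be the length of the sheet.

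For (i), put $|g_n|=1$ and choose $|g_{n-1}|,\dots,|g_0|,|g|$ in this order. The offers of step $j$ have their nonzero digits in $K_jg_{j+1}K_{j+1}$. The length of this interval is already fixed, and it starts at position $|g_j|$ of these offers. So (2) supplies a suitable $|g_j|\ge1$. Finally, the interval $K_0\cdots K_n$ starts at position $|g|+|g_0|$ of the offers in (F3). Apply (2) with $J_0=|g_0|+1$. ∎

## VI. Steep Cost Functions

Let $C$ be steep, with constants $W$ and $\rho$. Choose a multiple $m\ge2D+9$ of $W$ with $\rho^{m/W}\le1/(2D+2)$. Then $2D\sum_{i>j}f(i)<f(j)$ for all $j$. Consequently, **prices order digit sequences strictly lexicographically**.

Offers can no longer compare numbers by counting. We instead construct an infinite word $\theta$ that records a computation, and we make $\pi(\theta)$ the price that all offers must exceed. An offer that agrees with $\theta$ up to some position cannot then show a smaller digit there. We place copies of $\theta$ next to complementary parts of $\theta$, so that raising a digit in one copy lowers a digit in another.

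### A. The Reference Word

We give the two-counter machine $M$ a write-only *display*, initially zero. There are additional instructions that increment the display, reset it, or do nothing. Halting states idle forever. Fix disjoint sets $Q_0,Q_1$ of control states. We say that $M$ *reports* $(b,x)$ if, after some even number $k\ge2$ of steps, its state lies in $Q_b$ and its display equals $x$.

Let $A=\{-16,\dots,-1\}$. The map $\bar a=-17-a$ reverses the order of $A$, and we extend it letterwise to words. Identify the sixteen letters with the subsets of four *marks*: a display mark, one mark for each counter, and an end mark.

Put $\ell_k=4^k$. We define a word $t_k\in A^{\ell_k}$ describing $M$ after $k$ steps. The single letter of $t_0$ has only the end mark. The word $t_{k+1}$ has four quarters, each of length $\ell_k$:

1. The first has only display marks. They are those of $t_k$, updated by the next step of $M$. An increment marks the first position without a display mark, and a reset clears all display marks.
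2. The second has only counter marks. They are those of $t_k$, updated by the same step. An increment adds that counter's mark at the first position lacking it. A decrement removes its first occurrence.
3. The third has no marks.
4. The fourth has only the end mark, in its last position.

After $k$ steps, the counters and the display are at most $k<\ell_k$, so there is always room. By induction, the number of marks of a counter in $t_k$ is its value. A display value $x$ appears as marks in positions $0,\dots,x-1$. The end mark occurs only in the last position.

Let $s_0$ be the one-letter word $-1$, and define
$$s_{k+1}=s_k\,\bar s_k\,t_k\,\bar t_k.\tag{5}$$
Then $|s_k|=\ell_k$. Let $\theta=\theta[0]\theta[1]\cdots$ be the limit of these words. It is computable from $M$.

### B. A Self-Certifying Sheet

We define an infinite sequence $\Omega$ of columns. For each $k\ge0$ there is a *ring* of four *heads* $i=1,\dots,4$. Head $i$ uses track $i$ if $k$ is even and track $i+4$ if $k$ is odd. It is active in the columns $p$ with $i\ell_k\le p<\ell_{k+2}$, where it shows the digit
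$$\theta[(p-i\ell_k)\bmod\ell_{k+1}].$$
It begins an offer whenever this index is zero. All other digits are zero, and there are no other offers.

Rings $k$ and $k+2$ are never active together, so $\Omega$ is well defined. In any finite prefix of $\Omega$, every offer is a finite prefix of $\theta$ followed by zeros.

*Stage $k$* consists of the columns $\ell_{k+1}\le p<\ell_{k+2}$. It is divided into *frames* $n=4,\dots,15$, where frame $n$ starts at column $n\ell_k$ and has length $\ell_k$. Only rings $k$ and $k+1$ are active in this stage. By (5), frame $n$ has the following description, in which lists are numbered from zero.

**(S1)** Head $i$ of ring $k$ shows entry $(n-i)\bmod4$ of the list $s_k,\bar s_k,t_k,\bar t_k$. Thus its ring shows four digits $\xi,\bar\xi,\eta,\bar\eta$ in each column, where $\xi$ is the current letter of $s_k$ and $\eta$ is that of $t_k$.

**(S2)** Head $i$ of ring $k+1$ is active if and only if $n\ge4i$. It then shows entry $n-4i$ of the list
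$$s_k,\ \bar s_k,\ t_k,\ \bar t_k,\ \bar s_k,\ s_k,\ \bar t_k,\ t_k,\ \text{the four quarters of }t_{k+1}.$$

**(S3)** Offers begin only in the first column of a frame, on the heads that show entry 0.

This description can be followed by a deterministic finite automaton $\mathcal B$. It first checks that the four initial columns are those of $\Omega$. Afterwards it remembers:

- the parity of the stage $k$, and whether $k\ge2$;
- the frame number, and whether a frame is starting;
- the control state of $M$ after $k$ steps;
- the finitely many bits described below.

In each column, $\mathcal B$ reads $\xi$ and $\eta$ from the tracks assigned to $s_k$ and $t_k$ by (S1). It permits any two letters of $A$ there. It requires the rest of the column to obey (S1)–(S3), and rejects otherwise. It ends a frame when $\eta$ has the end mark.

It remains to explain how $\mathcal B$ obtains the quarters of $t_{k+1}$, which are needed only in frames 12–15. During frame 4, it records which counters have a mark. This determines the next step of $M$. Each quarter can then be produced letter by letter from $\eta$. The automaton only has to remember whether the first marked or unmarked position concerned has been passed. After frame 15, it updates the control state.

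Thus $\mathcal B$ reads all of $\Omega$ without rejecting, and its memory is correct along $\Omega$. It never checks that different frames contain the same words. The next proposition shows that the prices do this.

**Proposition 5.** Suppose $\mathcal B$ reads $w$ without rejecting and $w$ is not a prefix of $\Omega$. Then every sheet extending $w$ has an offer of price less than $\pi(\theta)$.

*Proof.* Let $p$ be the first column where $w$ and $\Omega$ differ. Then $p\ge4$, and $\mathcal B$ has the same memory before column $p$ on both inputs. This memory determines which offers begin in column $p$. Together with the pair $(\xi,\eta)$, it determines the whole column. So the pair $(\xi',\eta')$ in $w$ differs from the pair $(\xi,\eta)$ in $\Omega$.

Since the bar reverses order, at least one of $\xi',\bar\xi',\eta',\bar\eta'$ is smaller than its counterpart in $\Omega$. The offer containing that digit agrees with $\theta$ before column $p$ and is smaller at column $p$. It is therefore lexicographically below $\theta$. ∎

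### C. The Languages

Let $L_b$ consist of the sheets $w\mathbf 0^j$, $j\ge0$, such that $\mathcal B$ reads $w$ without rejecting and, according to its memory:

- the last column of $w$ lies in frame 4 of an even stage $k\ge2$ whose control state is in $Q_b$;
- this is the first column of that frame in which $\eta$ has no display mark.

The language $L_b$ is admissible and computable from $M$. Call such a sheet *honest* if $w$ is a prefix of $\Omega$. An honest sheet of $L_b$ in which $w$ ends at position $x$ of its frame exists if and only if $M$ reports $(b,x)$.

**Proposition 6.** Every dishonest sheet of $L_b$ has an offer of price less than $\pi(\theta)$. Every offer of an honest sheet has price greater than $\pi(\theta)$. If the honest sheet ends with a zero column, every offer also has charge greater than $F+\pi(\theta)$.

*Proof.* The first claim follows from Proposition 5. An offer $a$ of an honest sheet is a finite prefix of $\theta$ followed by zeros. All digits of $\theta$ are negative, which gives the second claim.

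For the third claim, let $n$ be the number of columns from the beginning of $a$ to the end of the sheet. By (1), its charge is
$$F+\pi\big(a_0\cdots a_{n-1}(-D)(-D)\cdots\big).$$
The first zero of $a$ occurs before position $n$. So the sequence in this formula is still lexicographically above $\theta$. ∎

## VII. Limits of Optimal Synthesis

### A. No Synthesis Algorithm

**Theorem 1.** Let $C$ be non-increasing and summable, with $C(k)>0$ for all $k$. Then no algorithm solves Problem 1. This holds even for plants with one controllable event in which every supervisor has finite cost.

*Proof.* Given a two-counter machine $M$, we compute admissible languages such that
$$M\text{ halts in }h_b\quad\Longrightarrow\quad\mathrm{val}(L_b)>\mathrm{val}(L_{1-b}).\tag{6}$$

If $C$ is flat, use Section V. Propositions 3 and 4(i) give (6).

If $C$ is steep, use Section VI with $Q_b=\{h_b\}$ and an unused display. If $M$ halts in $h_b$, then $L_b$ has an honest sheet and $L_{1-b}$ has none. A sheet has finitely many offers, so Proposition 6 gives $\mathrm{val}(L_b)>\pi(\theta)\ge\mathrm{val}(L_{1-b})$.

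The choice of case and the integer $m$ depend only on the fixed function $C$. Hence the early plant is computable from $M$. By Corollary 1 and (6), if $M$ halts in $h_b$, every optimal supervisor initially selects $1-b$. An algorithm for Problem 1 would contradict (Sep). ∎

**Corollary 2.** Let $C$ be a rational-valued summable cost function. Then Problem 1 is algorithmically solvable if and only if $C$ is eventually zero.

*Proof.* If $C$ is eventually zero, scale it to have integer values. The construction of [1, Section VI and Remark 3] reduces the problem to a finite total-cost game with non-negative integer costs, and solves that game. If the optimal cost is infinite, every decision is optimal. If $C$ is not eventually zero, monotonicity makes it positive everywhere, and Theorem 1 applies. ∎

**Remark 1.** The unobservability of $c$ is essential. If $\Sigma_c\subseteq\Sigma_o$, the estimates along a permitted observation do not depend on the supervisor. Disabling every controllable event then minimizes the cost. Theorem 1 thus concerns precisely the general setting opened up by [1], in which controllable events need not be observable.

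### B. No Computable Optimal Supervisor

Theorem 1 leaves open whether each individual plant has some computable optimal supervisor. For steep costs, even this fails.

**Theorem 2.** Let $C$ be steep; for instance, let $C(k)=\lambda^k$ with $0<\lambda<1$. There is a plant with one controllable event whose optimal cost is finite and attained, but which has no computable optimal supervisor.

*Proof.* Take $E_0,E_1$ from Section II-C and a counter program that enumerates both sets. On finding $x\in E_b$, the program resets the display, increments it $x$ times, and idles for two steps in states of $Q_b$. These states are used nowhere else. Simulating the working counters by two counters gives a machine $M$ that reports $(b,x)$ if and only if $x\in E_b$. Let $G$ be the late plant for the languages of Section VI.

Consider an honest sheet for a report $(b,x)$ in stage $k$. By (S1) and (S3), its preamble consists of positions $1,\dots,x$ of frame 4, followed by zero columns. Those $x$ columns are nonzero.

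They also depend only on $x$, and not on $k$ or $b$. The stage is even, so the assignment of tracks is fixed. At position $p$ we have $\xi=\theta[p]$. Since $x\le k<\ell_{k-1}$, the letter $\eta$ lies in the first quarter of $t_k$. It therefore has only the display mark for $p<x$, and no mark for $p=x$.

Let $v_x$ consist of the $x$ columns given by this description, followed by one zero column. The map $x\mapsto v_x$ is defined for every $x$ and is computable.

We first bound the optimal cost. For a preamble $v$ with exactly $x$ nonzero columns, put $b(v)=1$ if $x\in E_0$, and $b(v)=0$ otherwise. Then $x\notin E_{b(v)}$, so every sheet of $L_{b(v)}$ with preamble $v$ is dishonest. By Propositions 6 and 2(ii), the optimal cost is at most $F+\pi(\theta)$. It is attained, as noted in Section III.

Now let $S$ be optimal and let $x\in E_b$. There is an honest sheet of $L_b$ with preamble $v_x$. If $S$ selected $b$ after $v_x$, Propositions 6 and 2(i) would give $\mathrm{Cost}(S/G)>F+\pi(\theta)$. So $S$ selects $1-b$ there. The set
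$$\{x: S\text{ enables }c\text{ after }v_x\}$$
therefore contains $E_0$ and avoids $E_1$. It is undecidable, so $S$ is not computable. ∎

### C. No Computable Sufficient Horizon

We return to the cost $C_N(k)=\max\{N-k,0\}$, for which [1] solves Problem 1 for each $N$. Call a first decision *optimal for $N$* if some optimal supervisor for $C_N$ makes it. Since there are finitely many decisions, every plant has one that is optimal for infinitely many $N$.

**Theorem 3.** No algorithm returns, for each given plant, a first decision that is optimal for infinitely many $N$. Moreover, for every computable $\psi:\mathbb N\to\mathbb N$, there are a plant with some number $n$ of states and a first decision that is optimal for $N=\psi(n)$ but for only finitely many $N$. Both statements hold for plants with one controllable event.

*Proof.* Use the early plant of Section V, which does not depend on the cost function. Suppose $M$ halts in $h_b$. Proposition 3 gives $\mathrm{val}(L_{1-b})=0$ for all $N$. For $C_N$ and fixed $\ell$, the ratio $f(\ell)/f(0)$ tends to 1 as $N\to\infty$. So Proposition 4(ii) gives $\mathrm{val}(L_b)>0$ for all large $N$.

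By Corollary 1, only the selection $1-b$ is optimal for infinitely many $N$. The first statement now follows from (Sep). If the second failed for some $\psi$, running the algorithm of [1] with $N=\psi(n)$ on these plants would contradict (Sep) in the same way. ∎

## VIII. Conclusion

For rational-valued summable costs, the finite-horizon assumption of Xie, Yin and Li is exactly the boundary of algorithmic optimal synthesis. Beyond it, even the first optimal decision cannot be computed. For steep costs, including exponential discounting, a single plant can force every optimal supervisor to be non-computable. For the original linear cost, no computable horizon guarantees a decision that remains optimal for longer horizons.

These results concern exact optimality and do not rule out approximation algorithms. They also leave open non-summable costs such as $1/(k+1)$, and whether Theorem 2 extends to flat costs.

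## References

[1] Y. Xie, X. Yin, and S. Li. Optimal synthesis of opacity-enforcing supervisors for qualitative and quantitative specifications. arXiv:2102.01402, 2021.

[2] A. Saboori and C. N. Hadjicostis. Verification of infinite-step opacity and complexity considerations. *IEEE Trans. Automatic Control*, 57(5):1265–1269, 2012.

[3] X. Yin and S. Lafortune. A new approach for the verification of infinite-step and K-step opacity using two-way observers. *Automatica*, 80, 2017.

[4] X. Yin. Opacity in discrete event systems: A perspective and overview. arXiv:2602.22713, 2026.

[5] J. Balun, T. Masopust, and P. Osička. Speed me up if you can: Conditional lower bounds on opacity verification. arXiv:2304.09920, 2023.

[6] B. Cui, Z. Ma, A. Giua, and X. Yin. Opacity enforcing supervisory control with a priori unknown supervisors. arXiv:2604.04070, 2026.

[7] S. Almagor, U. Boker, and O. Kupferman. Discounting in LTL. In *TACAS*, 2014. arXiv:1406.4249.

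[8] U. Boker and G. Hefetz. On the comparison of discounted-sum automata with multiple discount factors. arXiv:2301.04086, 2023.

[9] T. Dohmen and A. Trivedi. Discounting the past. arXiv:2102.06985, 2021.

[10] U. Boker, T. A. Henzinger, and J. Otop. The target discounted-sum problem. In *LICS*, 2015.

[11] T. Brihaye, V. Bruyère, and J.-F. Raskin. On optimal timed strategies. In *FORMATS*, 2005.

[12] Q. Guilmant, J. Ouaknine, and I. Vialard. The value problem for weighted timed games with two clocks is undecidable. Preprint, 2025.

[13] R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science*, 297, 2003.

[14] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[15] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
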